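# The Price of Polynomial Time in Learning Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured distribution on $n$ observed variables can be learned in polynomial time from a near-linear number of samples. When the internal nodes are hidden, $\tilde O(n/\varepsilon^2)$ samples still suffice for total variation error $\varepsilon$, but no polynomial-time algorithm is known to reach this rate. We show that none does, unless the planted clique conjecture is false. This holds for binary and for Gaussian variables, for trees of depth two, and for improper learners. Under the bipartite form of the conjecture we also find the exact exponents. Polynomial-time learning takes $n^{2\pm o(1)}/\varepsilon^2$ samples for binary trees whose leaf correlations are bounded below, and $n^{3/2\pm o(1)}/\varepsilon^2$ samples for well-conditioned Gaussian trees.

## 1 Introduction and Related Work

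Latent tree models explain the dependence among observed variables through a hierarchy of hidden ones, and they are a basic tool in phylogenetics and factor analysis. Without hidden nodes, computation costs essentially no extra data: the Chow–Liu algorithm learns a binary tree model to total variation error $\varepsilon$ from $\tilde O(n/\varepsilon^2)$ samples (Daskalakis & Pan, 2021; Bhattacharyya et al., 2021).

With hidden nodes, one line of research recovers the tree exactly (Erdős et al., 1999; Choi et al., 2011). It assumes that no edge is very weak or very strong, since otherwise the tree cannot be identified from few samples.

A second line asks only for a nearby distribution. Farach & Kannan (1999) gave a polynomial-time algorithm for symmetric binary trees, with a rate polynomially far from their lower bound. Ambainis et al. (1997) sharpened the analysis under restrictions on the edge parameters, and Cryan et al. (2001) learned all two-state trees from polynomially many samples. Kandiros et al. (2023) learn latent-tree Ising models from $\tilde O(n/\varepsilon^2)$ samples by exhaustive search, but their efficient algorithm needs a much larger polynomial. Appx. B discusses further related work.

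In this paper we ask whether this gap can be closed. There are three questions. (i) Can a polynomial-time learner be sample-optimal? (ii) If not, how many samples does it need? (iii) Does it help to output something other than a tree? Our contributions are as follows.

- Under the planted clique conjecture, the answer to (i) is no, for both binary and Gaussian trees. To our knowledge these are the first computational lower bounds on the sample size for either problem.
- Under the bipartite form of the conjecture, we answer (ii) up to a factor $n^{o(1)}$ for the two classes in Table 1.
- The lower bounds hold for every hypothesis that can be evaluated efficiently, and for every hypothesis that can be sampled efficiently.

**Table 1:** Samples for total variation error $\varepsilon$.

| Class | Unbounded time | Polynomial time: sufficient | Polynomial time: necessary |
|---|---|---|---|
| Binary, leaf correlations $\ge 1/10$ | $\tilde O(n/\varepsilon^2)$ | $\tilde O(n^2/\varepsilon^2)$ | $n^{2-o(1)}/\varepsilon^2$ |
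| Gaussian, eigenvalues in $[1/2,2]$ | $\tilde O(n/\varepsilon^2)$ | $\tilde O(n^{3/2}/\varepsilon^2)$ | $n^{3/2-o(1)}/\varepsilon^2$ |

## 2 Problem Setting

**Definition 1 (Latent Tree Models).** Take a tree with leaf set $[n]$ and a parameter $\theta_e$ on each edge. Only the leaves are observed.

- In the *binary* model, $\theta_e\in[0,1]$. A uniform sign is placed at one vertex and copied along the edges, and edge $e$ flips it independently with probability $(1-\theta_e)/2$. The class $\mathcal B_n$ consists of the leaf distributions with $\mathbb E[x_ix_j]\ge1/10$ for all $i,j$.
- In the *Gaussian* model, $\theta_e\in[-1,1]$. The leaves have law $\mathcal N(0,\Sigma)$ with $\Sigma_{ij}=\sigma_i\sigma_j\prod_e\theta_e$, where the product runs over the path from $i$ to $j$. The class $\mathcal G_n$ consists of those with $I/2\preceq\Sigma\preceq2I$.

**Definition 2 (Efficient Learner).** An efficient $(N,\varepsilon)$-learner for a class is a randomized polynomial-time algorithm that always outputs a probability density $h$ which can be evaluated in polynomial time. Given $N$ independent samples from any $P$ in the class, it achieves $\mathrm{TV}(h,P)\le\varepsilon$ with probability at least $2/3$.

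On $\{\pm1\}^n$, a density means a mass function. Proper learners are a special case. As is customary for Gaussian problems, we count arithmetic and Gaussian sampling at unit cost; see Ma & Wu (2015) for discretization. All parameters are efficiently computable functions of $n$.

Our source of hardness is the testing problem $\mathrm{BPC}(M,m;p,\rho)$. Under the null hypothesis, the input is an $M\times m$ matrix of independent uniform bits. Under the alternative, each row joins a set $R$ with probability $p$, each column joins a set $S$ with probability $\rho$, and the entries in $R\times S$ are then set to $1$. The *advantage* of a test is its acceptance probability under the alternative minus that under the null.

**Assumption 1 (Planted Clique Conjectures).** Fix $\gamma>0$.

(i) *Planted clique.* Polynomial-time tests have advantage $o(1)$ in distinguishing $G(v,1/2)$ from the same graph with a planted clique that contains each vertex independently with probability at most $v^{-1/2-\gamma}$.

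(ii) *Bipartite planted clique.* Polynomial-time tests have advantage $o(1)$ for $\mathrm{BPC}(M,m;p,\rho)$ when $m\le M\le m^{O(1)}$, $p\le M^{-1/2-\gamma}$ and $\rho\le m^{-1/2-\gamma}$.

Both conjectures are usually stated for planted sets of fixed size; see Brennan & Bresler (2020) for (ii). Those forms imply ours by averaging over the sizes. Part (i) implies the case $p=\rho$ of part (ii), by taking an off-diagonal block of the adjacency matrix on $M+m$ vertices.

Sec. 3 introduces the hard models, Sec. 4 gives the reduction, and Sec. 5 states the main results. All proofs are in Appx. A.

## 3 Why Do Hidden Nodes Cost Extra Samples?

### 3.1 Preliminaries about Splits and Rank

By inserting edges with $\theta_e=1$, we may assume that all degrees are at most three. Deleting an edge divides the leaves into two sets, called a *split*. We use three standard facts.

- **(F1)** For any set $U$ of at least two leaves, some split has at least $|U|/3$ members of $U$ on each side.
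- **(F2)** In the Gaussian model, $\Sigma_{A,B}$ has rank at most one if $A$ and $B$ lie on opposite sides of a split.
- **(F3)** If $\Sigma\succeq I/2$ and $\|\Sigma'-\Sigma\|_F\le1/4$, then $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le3\|\Sigma'-\Sigma\|_F$.

Hidden nodes cause no statistical difficulty. The following bound is a standard covering argument.

**Theorem 1 (Unbounded Time).** Both $\mathcal B_n$ and $\mathcal G_n$ can be learned from $O(n\log(n/\varepsilon)/\varepsilon^2)$ samples.

### 3.2 Many Faint Groups

**Definition 3 (Grouped Models).** Let $\mathcal S$ be a family of $q$ disjoint subsets of $[n]$, each of size $s$, called *groups*.

- The binary model $P_{\mathcal S}$ has a root and one hidden child for each group. The edge to that child flips with probability $p$, and the group is then called *active*. Leaves in a group hang from its hidden node, and all other leaves hang from the root. Every leaf edge has $\theta_e=1/3$.
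- The Gaussian model $P_{\mathcal S}$ has covariance $I+\theta\sum_{S\in\mathcal S}u_Su_S^\top$, where $u_S=\mathbf 1_S/\sqrt s$. It is a tree of the same shape, with parameter zero on the edges at the root.

These models lie in $\mathcal B_n$ when $p\le1/40$, and in $\mathcal G_n$ when $0\le\theta\le1$. We write $P_0$ for the model with no groups.

**Example 1.** The following rough calculation explains the exponents and is not used in the proofs. Let the groups cover a constant fraction of the leaves.

In the binary model, the groups together move the distribution by $\varepsilon$ once $p\approx\varepsilon/q$. Sharing a group then changes the covariance of two leaves by about $\varepsilon s/n$. For small $s$, this is invisible with far fewer than $n^2/\varepsilon^2$ samples.

In the Gaussian model, the effects of the groups add in squares, so $\theta\approx\varepsilon/\sqrt q$ is needed. With $s\approx q\approx\sqrt n$, covariances change by about $\varepsilon n^{-3/4}$. This is invisible with far fewer than $n^{3/2}/\varepsilon^2$ samples.

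## 4 Hiding a Planted Clique in a Latent Tree

A planted clique instance supplies only one group, and a learner may ignore any single group. We therefore surround it with $q-1$ decoy groups of our own. The learner cannot ignore all the groups, and it cannot tell which one came from the instance. We then check on held-out rows whether its hypothesis has captured that group.

**Algorithm 1: Testing for a planted clique with a learner.** The input is an $M\times m$ bit matrix, with $m=\lfloor n/2\rfloor$. The number of groups satisfies $q\rho\le1/2$.

1. Enumerate the guesses $s\in[\rho m/2,2\rho m]$ for $|S|$. In the Gaussian case, also enumerate the guesses $r\in[pM/2,2pM]$ for $|R|$.
2. For each guess, run the following phases with fresh randomness.
   - **Phase 1.** Translate the matrix into $N$ training rows and $N$ held-out rows.
   - **Phase 2.** Add decoys to the training rows, and run the learner to get $h$.
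   - **Phase 3.** Test $h$ on the held-out rows.
3. Accept if Phase 3 accepts for some guess.

### 4.1 Phase 1: Translating the Instance

*Binary case.* Here $M=2N$. Replace each $0$ by $+1$. Replace each $1$ by $-1$ with probability $2/3$, and by $+1$ otherwise. A uniform bit becomes a sign with mean $1/3$, and a planted bit becomes a sign with mean $-1/3$. These are the laws of an inactive and an active leaf when the root is $+1$.

*Gaussian case.* Here $M=2N\lceil\ln n\rceil$. We combine a rejection kernel with a random rotation, following Ma & Wu (2015) and Brennan & Bresler (2019).

**Lemma 1 (Gaussian Translation).** Let $M\le n^{O(1)}$, and suppose that $\theta M/(rs)=O(n^{-c})$ for a constant $c>0$. There is a polynomial-time map from bit matrices to $2N$ vectors in $\mathbb R^m$ such that:

(i) under the null, its output is within total variation $n^{-\omega(1)}$ of $\mathcal N(0,I)^{\otimes2N}$;

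(ii) under the alternative, given $S$ with $|S|=s$ and given $|R|=r$, its output is within $o(1)$ of $\mathcal N(0,I+\theta u_Su_S^\top)^{\otimes2N}$.

### 4.2 Phase 2: Adding Decoys

Append $n-m$ coordinates to each training row. They consist of $q-1$ independent decoy groups of size $s$, followed by ungrouped leaves. The decoys fit because $qs\le2q\rho m\le n-m$. In the binary case, generate the new coordinates with root value $+1$, and then multiply each whole row by an independent uniform sign. Finally, apply one uniformly random permutation to the columns.

**Lemma 2 (The Planted Group Is Typical).** Suppose that the guess is correct and that Phase 1 produces its ideal distribution. Given the resulting family $\mathcal S$, the training rows have law $P_{\mathcal S}^{\otimes N}$. Given $\mathcal S$ and $h$, the planted group is uniformly distributed in $\mathcal S$.

### 4.3 Phase 3: Testing the Hypothesis

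Since $h$ need not be a tree, we cannot read the groups from it. The next two lemmas show that every accurate density nevertheless responds to a typical group.

*Binary case.* Let $P^S$ be the law of the leaves given that $S$ is the only active group, and let $\beta=2\sqrt2/3<1$.

**Lemma 3 (Binary Witness).** Suppose $8\varepsilon\le pq\le1/2$, $s\le n/2$ and $\mathrm{TV}(h,P_{\mathcal S})\le\varepsilon$. If $S$ is uniform in $\mathcal S$ and $x\sim P^S$, then with probability at least $1/2-2\beta^{s/2}$,
$$h(x)\ge\tfrac p4\,\beta^{-s}P_0(x).\tag{1}$$

Extend each held-out row as in Phase 2, using the same permutation but keeping every decoy inactive. Accept if some resulting point satisfies (1).

*Gaussian case.* Define
$$C=\mathbb E_{x\sim P_0}\big[\mathbf 1\{h(x)>P_0(x)\}\,(xx^\top-I)\big].$$

**Lemma 4 (Gaussian Witness).** For every $h$ we have $\|C\|_F\le1/\sqrt2$. If $\varepsilon\le10^{-4}$, $\theta=100\varepsilon/\sqrt q$ and $\mathrm{TV}(h,P_{\mathcal S})\le\varepsilon$, then at least $q/400$ groups satisfy
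$$u_S^\top Cu_S\ge\frac1{25\sqrt q}.$$

Estimate $C$ by an average $\hat C$ over $n^5$ fresh draws from $P_0$, and reject the guess if $\|\hat C\|_F>1$. Let $D$ be the principal submatrix of $\hat C$ on the $m$ columns that came from the instance, in their original order. With held-out rows $y_1,\dots,y_N\in\mathbb R^m$, accept if
$$W:=\frac1N\sum_{t=1}^N\big(y_t^\top Dy_t-\operatorname{tr}D\big)>\frac\varepsilon q.\tag{2}$$

## 5 Sample Complexity Theory of Efficient Learners

Throughout, $a>0$ and $\eta>0$ are arbitrary constants.

**Theorem 2 (Binary Trees).**

(i) Under Assumption 1(i), $\mathcal B_n$ has no efficient $(n^{2-\eta},1/20)$-learner.

(ii) Under Assumption 1(ii), for $n^{-a}\le\varepsilon\le1/20$, it has no efficient $(n^{2-\eta}/\varepsilon^2,\varepsilon)$-learner.

**Theorem 3 (Gaussian Trees).**

(i) Under Assumption 1(i), $\mathcal G_n$ has no efficient $(n^{4/3-\eta},10^{-4})$-learner.

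(ii) Under Assumption 1(ii), for $n^{-a}\le\varepsilon\le10^{-4}$, it has no efficient $(n^{3/2-\eta}/\varepsilon^2,\varepsilon)$-learner.

**Remark 1.** The bounds pass to all larger classes. These include all latent-tree Ising models, all two-state evolutionary trees, and Gaussian graphical models of bounded treewidth with hidden variables.

**Theorem 4 (Sampling Hypotheses).** Theorems 2 and 3 also hold for learners that output a polynomial-time sampler instead of a density, with $10^{-4}$ replaced by a smaller absolute constant.

We next give matching algorithms. Part (i) is essentially the method of Farach & Kannan (1999), and we include it for completeness.

**Theorem 5 (Matching Algorithms).** There are efficient $(N,\varepsilon)$-learners

(i) for $\mathcal B_n$, with $N=O(n^2\log n/\varepsilon^2)$;

(ii) for $\mathcal G_n$, with $N=O(n^{3/2}\log^2n/\varepsilon^2)$.

**Corollary 1.** Under Assumption 1(ii), for $n^{-a}\le\varepsilon\le10^{-4}$, the infimum of the exponents $b$ for which an efficient $(n^b/\varepsilon^2,\varepsilon)$-learner exists is $2$ for $\mathcal B_n$ and $3/2$ for $\mathcal G_n$.

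## 6 Discussion and Conclusion

Under the planted clique conjecture, hiding the internal nodes of a tree creates a polynomial gap between the statistical and the computational sample complexity. The gap comes from many faint groups, each hard to find, that together move the distribution.

Our lower bounds are conditional. The exact Gaussian exponent and the dependence on $\varepsilon$ use the bipartite conjecture. Our matching algorithms are proved only for $\mathcal B_n$ and $\mathcal G_n$. In particular, we do not show that $\tilde O(n^2/\varepsilon^2)$ samples suffice for binary trees with arbitrarily small leaf correlations.

# Appendix

Section A contains the proofs, in the order of the statements. Section B discusses related work.

## A Proofs

### A.1 Proof of Theorem 1

After suppressing vertices of degree two, a tree has fewer than $2n$ edges, and there are $n^{O(n)}$ shapes. Round all parameters to multiples of $c\varepsilon/n^2$, for a small constant $c$.

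In the binary model, coupling the flips shows that the law moves by $O(c\varepsilon)$. In the Gaussian model each covariance moves by $O(c\varepsilon/n)$, and (F3) gives the same conclusion. So each class has an $\varepsilon/6$-cover of size $F$, with $\log F=O(n\log(n/\varepsilon))$. The minimum distance estimate over this cover has error at most $3(\varepsilon/6)+\varepsilon/2$ from $O(\log F/\varepsilon^2)$ samples (Devroye & Lugosi, 2001, Chapter 6). ∎

### A.2 Proof of Lemma 1

Put $\mu=\sqrt{\theta M/(rs)}$, and let $\varphi_t$ be the density of $\mathcal N(t,1)$. Replace each $1$ by a draw from $\varphi_\mu$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter is sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$.

A uniform bit then yields a law within total variation $\xi$ of $\varphi_0$, where
$$\xi=\int(\varphi_\mu-2\varphi_0)_+\le\Pr\Big[\mathcal N(\mu,1)>\frac\mu2+\frac{\ln2}\mu\Big]=e^{-\Omega(1/\mu^2)}.$$
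Up to total variation $Mm\xi=n^{-\omega(1)}$, the new matrix is therefore $Z$ under the null and $\mu\mathbf 1_R\mathbf 1_S^\top+Z$ under the alternative. Here $Z$ has independent standard Gaussian entries.

Multiply on the left by a uniformly random orthogonal matrix, and keep the first $2N$ rows. The rotated $Z$ is again standard Gaussian and is independent of the rotation. This proves (i).

Under the alternative, the signal becomes $\sqrt\theta\,g\,u_S^\top$, with $g$ uniform on the sphere of radius $\sqrt M$ in $\mathbb R^M$. By the Diaconis–Freedman theorem, the first $k\le M-4$ coordinates of $g$ are within total variation $2(k+3)/(M-k-3)$ of $\mathcal N(0,I_k)$. For $k=2N$ this is $o(1)$, which proves (ii). ∎

### A.3 Proof of Lemma 2

List the groups as $(S_1,\dots,S_q)$, with the planted group first. After the random permutation, this is a uniformly random ordered tuple of disjoint $s$-subsets of $[n]$. Given the tuple, the training rows have law $P_{\mathcal S}^{\otimes N}$ by construction. This law does not depend on the order of the groups. The order therefore stays uniform when we condition on $\mathcal S$, the training rows and the learner's coins, and these determine $h$. ∎

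### A.4 Proof of Lemma 3

Write $P=P_{\mathcal S}$. A given group is the only active one with probability $p(1-p)^{q-1}\ge p/2$. Hence $P\ge\frac p2\sum_SP^S$ pointwise.

Let $\mathcal X=\{x:h(x)<P(x)/2\}$. Then $\varepsilon\ge P(\mathcal X)-h(\mathcal X)\ge P(\mathcal X)/2$, so
$$\frac1q\sum_SP^S(\mathcal X)\le\frac{4\varepsilon}{pq}\le\frac12,\qquad\text{and}\qquad h\ge\frac p4P^S\ \text{ outside }\mathcal X.\tag{3}$$

It remains to compare $P^S$ with $P_0$. Each is an equal mixture of two product laws, one for each value of the root. Two signs with means $1/3$ and $-1/3$ have Bhattacharyya coefficient $\beta$. Components with the same root value differ in $s$ coordinates, and those with opposite root values differ in $n-s$. By subadditivity of the square root,
$$\sum_x\sqrt{P^S(x)P_0(x)}\le\beta^s+\beta^{n-s}\le2\beta^s.$$
Markov's inequality applied to $\sqrt{P_0/P^S}$ gives
$$\Pr_{x\sim P^S}\big[P^S(x)<\beta^{-s}P_0(x)\big]\le2\beta^{s/2}.$$
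Together with (3), this proves the lemma. ∎

### A.5 Proof of Lemma 4

All expectations are under $P_0=\mathcal N(0,I)$. Let $T=\{h>P_0\}$. For a symmetric matrix $B$ with $\|B\|_F=1$,
$$\langle B,C\rangle=\operatorname{Cov}(\mathbf 1_T,x^\top Bx)\le\tfrac12\cdot\sqrt2.$$
This proves the first claim.

Put $\kappa=\theta\sqrt q=100\varepsilon\le1/100$. The variables $z_S=u_S^\top x$ are independent standard Gaussians. Define
$$L=P_{\mathcal S}/P_0,\qquad\ell=\frac\theta2\sum_S(z_S^2-1).$$
Direct calculation gives $\mathbb EL^2=(1-\theta^2)^{-q/2}\le(1-\kappa^2)^{-1/2}$ and $\mathbb E[L\ell]=\mathbb E\ell^2=\kappa^2/2$. Therefore
$$\mathbb E(L-1-\ell)^2=\mathbb EL^2-1-\kappa^2/2\le\kappa^4.\tag{4}$$

The variable $z^2-1$ has kurtosis $15$, so $\mathbb E\ell^4\le15(\mathbb E\ell^2)^2$. By Hölder's inequality,
$$\mathbb E|\ell|\ge(\mathbb E\ell^2)^{3/2}(\mathbb E\ell^4)^{-1/2}\ge\kappa/6.$$
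With (4), this gives $\mathrm{TV}(P_{\mathcal S},P_0)\ge\kappa/12-\kappa^2/2$.

The set $T$ attains $\mathrm{TV}(h,P_0)$. Using $\mathrm{TV}(h,P_{\mathcal S})\le\varepsilon$ twice,
$$\mathbb E[\mathbf 1_T(L-1)]=P_{\mathcal S}(T)-P_0(T)\ge\mathrm{TV}(P_{\mathcal S},P_0)-2\varepsilon.$$
Applying (4) again,
$$\mathbb E[\mathbf 1_T\ell]\ge\frac\kappa{12}-2\varepsilon-\frac{3\kappa^2}2\ge\frac\kappa{25}.$$

Let $c_S=u_S^\top Cu_S=\mathbb E[\mathbf 1_T(z_S^2-1)]$. The last inequality says that $\sum_Sc_S\ge2\sqrt q/25$. Since the matrices $u_Su_S^\top$ are orthonormal, $\sum_Sc_S^2\le1/2$.

Suppose that exactly $k$ groups have $c_S\ge1/(25\sqrt q)$. The other groups contribute at most $\sqrt q/25$ to the sum. By Cauchy–Schwarz, $\sqrt q/25\le\sqrt{k/2}$, so $k\ge2q/625\ge q/400$. ∎

### A.6 Proof of Theorem 2

A learner can discard samples, so we may assume $\eta\le1/4$. Suppose that the learner in (ii) exists, and set
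$$N=\lceil n^{2-\eta}/\varepsilon^2\rceil,\qquad\rho=n^{\eta/4-1},\qquad p=20\varepsilon\rho,\qquad q=\lfloor1/(2\rho)\rfloor.$$
For large $n$ we have $8\varepsilon\le pq\le1/2$ and $p\le1/40$. Also $p\sqrt M=O(n^{-\eta/4})$ and $m\le M\le n^{3+2a}$. So the instance meets the conditions of Assumption 1(ii) with $\gamma=\eta/(16+16a)$.

*Null.* For each guess, the extended held-out rows have law $P_0$ and are independent of $h$. Since $\mathbb E_{P_0}[h/P_0]=1$, each satisfies (1) with probability at most $4\beta^s/p$. This is $n^{-\omega(1)}$, because $s=\Omega(n^{\eta/4})$. A union bound over rows and guesses shows that Algorithm 1 accepts with probability $o(1)$.

*Alternative.* With probability $1-o(1)$, the size of the planted set is among the guesses. Since $Np\to\infty$, with probability $1-o(1)$ some held-out row belongs to $R$. Take the correct guess and the first such row. Given the groups and the permutation, its extension has law $P^S$, where $S$ is the planted group, and it is independent of $h$.

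The learner succeeds with probability at least $2/3$. By Lemmas 2 and 3, Algorithm 1 accepts with probability at least $1/3-o(1)$. This contradicts Assumption 1(ii).

For part (i), take $\varepsilon=1/20$. Then $p=\rho$, so Assumption 1(i) suffices. ∎

### A.7 Proof of Theorem 3

Put $\theta=100\varepsilon/\sqrt q$. We first show that an efficient $(N,\varepsilon)$-learner, with $N\le n^{O(1)}$, gives a test of constant advantage whenever
$$q\rho\le\tfrac12,\qquad\min\{pM,\rho n\}\ge n^c,\qquad\frac{p\rho n\sqrt q}\varepsilon\ge n^c,\qquad\frac{N\varepsilon^2}{q^2}\ge n^c\tag{5}$$
for a constant $c>0$.

For every guess, $\theta M/(rs)\le4\theta/(p\rho m)=O(n^{-c})$, so Lemma 1 applies. We may therefore analyze the ideal distributions. Under the null the resulting error is $n^{-\omega(1)}$ for each guess, and under the alternative we use only one guess.

Suppose that $\|D\|_F\le1$ and that the $y_t$ are independent centered Gaussians with covariance at most $2I$. The Hanson–Wright inequality gives
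$$\Pr\big[|W-\mathbb EW|\ge\varepsilon/q\big]\le2e^{-\Omega(N\varepsilon^2/q^2)}=n^{-\omega(1)}.\tag{6}$$

*Null.* The held-out rows are independent of $D$, and $\mathbb EW=0$. By (6) and a union bound over the guesses, the test accepts with probability $o(1)$.

*Alternative.* By (5), the correct pair $(r,s)$ is among the guesses with probability $1-o(1)$. For that guess, Lemmas 2 and 4 show that the planted group satisfies $u_S^\top Cu_S\ge1/(25\sqrt q)$ with probability at least $\frac23\cdot\frac1{400}$.

Since $\mathbb E\|\hat C-C\|_F^2=O(n^{-3})$, we have $\|\hat C-C\|_F\le1/n$ with probability $1-o(1)$. When both events hold, $\|\hat C\|_F\le1$ and $u_S^\top\hat Cu_S\ge1/(50\sqrt q)$, because $q\le n$.

Given the planted group and the permutation, the held-out rows are independent of $\hat C$, and
$$\mathbb EW=\theta\,u_S^\top\hat Cu_S\ge2\varepsilon/q.$$
By (6), inequality (2) then holds with probability $1-o(1)$. The advantage is at least $1/600-o(1)$.

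It remains to choose the parameters. We may assume $\eta\le1/4$. Below, $\gtrsim$ hides constants and logarithmic factors.

*Part (ii).* Take
$$N=\lceil n^{3/2-\eta}/\varepsilon^2\rceil,\quad\gamma=\frac\eta{8+8a},\quad p=M^{-1/2-\gamma},\quad\rho=n^{-1/2-\gamma},\quad q=\lfloor1/(2\rho)\rfloor.$$
The first two conditions of (5) are immediate. Since $M\le n^{2+2a}$,
$$p\rho n\sqrt q/\varepsilon\gtrsim n^{\eta/2-\gamma/2}M^{-\gamma}\ge n^{3\eta/16},\qquad N\varepsilon^2/q^2\ge n^{1/2-\eta-2\gamma}.$$
So (5) holds, which contradicts Assumption 1(ii).

*Part (i).* Take
$$\varepsilon=10^{-4},\quad N=\lceil n^{4/3-\eta}\rceil,\quad\gamma=\eta/8,\quad p=\rho=M^{-1/2-\gamma},\quad q=\lfloor N^{1/2-\gamma}\rfloor.$$
Then $q\rho\to0$, and both $pM$ and $\rho n$ are at least $n^{1/4}$ for large $n$. Moreover,
$$p\rho n\sqrt q\gtrsim nN^{-3/4-5\gamma/2}\gtrsim n^{\eta/3},\qquad N/q^2\ge N^{2\gamma}.$$
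So (5) holds with $p=\rho$, which contradicts Assumption 1(i). ∎

### A.8 Proof of Theorem 4

We use two results from robust estimation.

- **(R1)** Given samples from a law within total variation $\varepsilon$ of a centered Gaussian on $\mathbb R^n$, one can find a Gaussian within total variation $O(\varepsilon\log(1/\varepsilon))$ of it. This takes time $\mathrm{poly}(n,1/\varepsilon)$ and succeeds with probability $0.9$ (Diakonikolas et al., 2016).
- **(R2)** Fix $c>0$. Given samples from $\alpha Q+(1-\alpha)Q'$, where $Q$ is $O(1)$-subgaussian on $\mathbb R^n$ and $Q'$ is arbitrary, one can list vectors, one of which is within Euclidean distance $O(\alpha^{-c})$ of the mean of $Q$. This takes time $\mathrm{poly}(n,1/\alpha)$ and succeeds with probability $0.9$ (Kothari et al., 2018; Diakonikolas et al., 2025).

*Gaussian case.* Apply (R1) to the sampler. This uses no further data and gives a density with error $\varepsilon'=O(\varepsilon\log(1/\varepsilon))$, with probability at least $0.6$. Appx. A.7 needs only a constant success probability. The logarithm is absorbed by halving $\eta$.

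*Binary case.* Keep the parameters of Appx. A.6, and let $h$ be the law of the sampler. Suppose that the learner succeeds. By (3), at least a third of the groups have $P^S(\mathcal X)\le3/4$. For such a group, one of the two product components of $P^S$ gives mass at least $1/4$ to the complement of $\mathcal X$. Let $Q$ be this component conditioned on that complement.

By (3), $h\ge(p/32)Q$. The law $Q$ has density at most $4$ with respect to a product of signs. So it is $O(1)$-subgaussian, and its mean is within $O(1)$ of $\pm\frac13(\mathbf 1-2\cdot\mathbf 1_S)$.

Apply (R2) with $\alpha=p/32$, choosing $c$ so small that $\alpha^{-2c}=o(s)$. For each listed vector, form the set of its negative coordinates and the set of its positive coordinates. When (R2) succeeds, one of these sets $\hat S$ has $|\hat S\triangle S|=o(s)$.

Extend the held-out rows with inactive decoys, this time without the random sign. Accept if $\sum_{i\in\hat S}x_i\le0$ for some held-out row $x$ and some listed set $\hat S$ of size at least $s/2$.

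Under the null, the coordinates are independent with mean $1/3$, so each such event has probability at most $e^{-s/36}$ by Hoeffding's inequality. The test therefore accepts with probability $o(1)$. Under the alternative, Lemma 2 shows that the planted group is approximated with probability at least $\frac23\cdot\frac13\cdot0.9-o(1)$. A held-out row in $R$ then passes with probability $1-o(1)$. The advantage is constant. ∎

### A.9 Proof of Theorem 5

Put $\delta=K\sqrt{\log n/N}$, for a large constant $K$. With high probability, all empirical second moments are within $\delta$ of their means.

**Part (i).** The numbers $d_{ij}=-\ln\mathbb E[x_ix_j]$ form a tree metric with edge lengths $-\ln\theta_e$. All correlations are at least $1/10$, so we can estimate every $d_{ij}$ within $O(\delta)$. Adding $O(\delta)$ to the off-diagonal estimates makes them a metric.

The algorithm of Agarwala et al. (1999) fits a tree metric to a given metric in polynomial time, with at most three times the optimal maximum error. It therefore returns a tree metric $d'$ with $\|d'-d\|_\infty=O(\delta)$. Output the corresponding binary model.

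For a bipartition $A|B$ of the leaves, let $w_d(A|B)$ be the total length of the edges that induce it. Buneman's formula (1971) states that
$$w_d(A|B)=\tfrac12\max\Big\{0,\ \min_{i,i'\in A,\ j,j'\in B}\big(d_{ij}+d_{i'j'}-d_{ii'}-d_{jj'}\big)\Big\}.$$
Hence $|w_d-w_{d'}|=O(\delta)$ for every bipartition. Fewer than $4n$ bipartitions have positive weight in either tree.

Each model can be sampled by giving all leaves one uniform sign and then, independently for each bipartition, flipping the side without leaf $1$ with probability $(1-e^{-w})/2$. Coupling these flips gives total variation $O(n\delta)$. This is at most $\varepsilon$ for the stated $N$.

**Part (ii).** Let $E$ and $E'$ be the empirical covariances of the two halves of the sample. We use $E$ to divide the variables recursively, and $E'$ to estimate the resulting blocks.

*Step 1: finding a cut.* Let $U\subseteq[n]$ with $|U|>\sqrt n$. We find a partition $U=A\cup B$, with both parts of size at least $|U|/6$, and a matrix $L$ of rank at most one, such that
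$$|E_{ij}-L_{ij}|\le6\delta\qquad\text{for all }i\in A,\ j\in B.\tag{7}$$

The candidates for $L$ are the zero matrix and, for each pair $k,l\in U$ with $E_{kl}\ne0$, the matrix $L_{ij}=E_{il}E_{kj}/E_{kl}$. For each candidate, draw an arc $i\to j$ whenever $|E_{ij}-L_{ij}|>6\delta$. Order the strongly connected components so that all arcs between them point backward. Every prefix $A$ of this order satisfies (7). Return the first balanced prefix found.

To see that one exists, take a true split $A^*|B^*$ of $U$ as in (F1). Let $(k,l)$ maximize $|E_{kl}|$ over $A^*\times B^*$, with maximum value $\sigma$. If $\sigma<\delta$, the zero candidate has no arc from $A^*$ to $B^*$. Otherwise, the $2\times2$ minors of $\Sigma_{A^*,B^*}$ vanish by (F2), so for $i\in A^*$ and $j\in B^*$,
$$|E_{ij}E_{kl}-E_{il}E_{kj}|\le4\sigma\delta+2\delta^2\le6\sigma\delta.$$
The candidate for $(k,l)$ then has no arc from $A^*$ to $B^*$.

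In both cases, each component lies inside $A^*$ or inside $B^*$ and so has size at most $2|U|/3$. Hence some prefix has size between $|U|/6$ and $5|U|/6$.

*Step 2: the cut has approximately low rank.* The returned partition need not be a true split. We claim that nevertheless
$$\Sigma_{A,B}=L'+R',\qquad\operatorname{rank}L'\le13\sqrt n,\qquad\|R'\|_F^2\le49\delta^2|U|\sqrt n.\tag{8}$$

Let $R=\Sigma_{A,B}-L_{A,B}$. By (7), its entries are at most $7\delta$ in absolute value. For the analysis only, divide $U$ recursively along true splits, using (F1), until all parts have size at most $\sqrt n$. Each part has size more than $\sqrt n/3$, so fewer than $3\sqrt n$ divisions are made.

Let $R'$ keep the entries of $R$ whose row and column lie in the same part, and be zero elsewhere. There are at most $|U|\sqrt n$ such entries, which gives the bound on $\|R'\|_F$.

Every other pair is first separated by a unique division $U_1|U_2$. It then lies in $(A\cap U_1)\times(B\cap U_2)$ or in $(A\cap U_2)\times(B\cap U_1)$. On each of these rectangles, $R$ has rank at most two by (F2). Thus $R-R'$ has rank at most $12\sqrt n$, and $L'=L_{A,B}+R-R'$ proves (8).

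*Step 3: estimating the block.* The sets $U$ are independent of $E'$. Standard concentration for Gaussian covariance matrices gives, simultaneously for all of them with high probability,
$$\|E'_{A,B}-\Sigma_{A,B}\|_{\mathrm{op}}\le\nu:=K\sqrt{|U|/N}.$$
Estimate $X=\Sigma_{A,B}$ by the matrix $\hat X$ that keeps the singular values of $E'_{A,B}$ above $2\nu$.

Let $X_t$ be the part of $X$ formed by its $t$ singular values above $\nu$. By Weyl's inequality, $\hat X$ has rank at most $t$. So $\hat X-X_t$ has rank at most $2t$, and its operator norm is at most $4\nu$. It follows that
$$\|\hat X-X\|_F^2\le64t\nu^2+2\|X-X_t\|_F^2\le64\sum_j\min\{\sigma_j(X)^2,\nu^2\}.$$
By (8) and the Eckart–Young theorem, the last sum is at most
$$13\sqrt n\,\nu^2+\|R'\|_F^2=O\big(|U|\sqrt n\log n/N\big).$$

*Step 4: summing the errors.* Start with $U=[n]$ and recurse on $A$ and $B$. When $|U|\le\sqrt n$, estimate $\Sigma_{U,U}$ by $E_{U,U}$, with squared error at most $\delta^2|U|\sqrt n$.

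The recursion has $O(\log n)$ levels, and the sets on each level are disjoint. The assembled symmetric matrix therefore satisfies
$$\|\hat\Sigma-\Sigma\|_F^2=O\big(n^{3/2}\log^2n/N\big).$$
Output $\mathcal N(0,\hat\Sigma)$ if $\hat\Sigma$ is positive definite, and $\mathcal N(0,I)$ otherwise. Fact (F3) completes the proof. ∎

## B Related Work

**(i) Hardness of latent trees.** Mossel & Roch (2006) show that evolutionary trees with larger state spaces and singular transition matrices are as hard to learn as noisy parities. The classes studied here are learnable in polynomial time, and our bounds concern the sample size at which this becomes possible.

**(ii) Reductions from planted clique.** Treating the rows of a planted biclique as independent samples goes back to Feldman et al. (2017) and Berthet & Rigollet (2013). A Gaussian model with one group is a sparse spiked covariance model, and Lemma 1 uses known tools for it. One group is too faint to matter in total variation. The decoys of Lemma 2 and the witnesses of Lemmas 3 and 4 are what turn its hardness into a bound for density estimation. Placing one instance among simulated copies is the usual embedding step of direct-sum arguments.

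**(iii) Many communities.** Luo & Gao (2024) prove low-degree lower bounds for estimating block models with many communities, where $\sqrt n$ communities also mark a transition. Our Gaussian instance is a covariance analogue, with hardness proved by reduction.

**(iv) Separators from rank.** Lugosi et al. (2021) use the ranks of covariance blocks to find balanced separators from exact, generic covariances. Theorem 5(ii) also divides and conquers by rank, but with sampling error and without recovering true splits.
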